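# Policy Verification Is as Hard as Policy Learning, with or without Offline Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy computed from offline data may be near-optimal even though the data cannot certify this. Wagenmaker and Pacchiano (2023) showed how to verify such a policy using online episodes. Their bound for this one-bit question has the same form as their bound for learning a new policy, and one might expect it to be far from tight.

We show that there is little room for improvement. For any class of MDPs and any offline data, an algorithm that verifies a candidate against subclasses of a policy class $\Pi$, to inverse-logarithmic relative precision, can be turned into one that learns in $\Pi$. On every instance, the number of online episodes grows only by logarithmic factors. The overhead depends on $\Pi$ through $\log\log|\Pi|$, where binary search would give $\log|\Pi|$. Lower bounds for learning therefore transfer to verification. For linear MDPs we also prove a sharp bound for verifying global optimality: distinguishing an optimal policy from an $\epsilon$-suboptimal one takes $\Omega(d^2H^3/\epsilon^2)$ online episodes, even with unlimited offline data from that policy. This is the minimax cost of learning from scratch.

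## 1 Introduction

A common use of online interaction in reinforcement learning (RL) is to check a policy that was trained offline. If the logged data covers an optimal policy, pessimistic methods return a good policy, but the data may say nothing about the alternatives. Wagenmaker and Pacchiano (2023) make this distinction between *unverifiable* and *verifiable* learning a central part of their FineTuneRL framework, in which offline data is free and only online episodes are counted.

They give an instance-dependent bound on the online cost of learning (their Theorem 2) and another on the cost of verifying a given policy (their Corollary 2). For a near-optimal candidate the two bounds essentially coincide. In $d$-dimensional linear MDPs both can reach $d^2/\epsilon^2$, ignoring horizon factors. By contrast, their example separating verifiable from unverifiable learning requires only about $d/\epsilon^2$ episodes.

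There are reasons to hope that verification is cheaper. A verifier outputs one bit, while a policy takes about $dH$ bits to describe. Moreover, the usual hard instances for learning have a Euclidean ball of actions, and on the ball the optimal value can be estimated a factor of $d$ faster than a good action can be found (Maiti et al., 2026).

We show that no such saving is available in general. To compare a candidate with a random collection of rivals, a verifier must gather data that helps to identify a better policy, whether or not it makes use of that information.

### 1.1 Summary of Contributions

1. **An instance-by-instance lower bound for verification.** Any instance-dependent guarantee for verification that holds across comparator classes is, up to logarithmic factors, also a guarantee for verifiable learning (Theorem 1). The result needs no linear structure and allows arbitrary offline data. A logarithmic overhead is unavoidable (Proposition 1).

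2. **The minimax cost of verification in linear MDPs.** Verifying global optimality requires $\Omega(d^2H^3/\epsilon^2)$ episodes. With fewer, every test has exponentially small advantage (Theorem 2). The rate is tight up to logarithmic factors for small $\epsilon$.

3. **A maximal price of verifiability.** Even when the offline data comes from an optimal policy and covers it arbitrarily well, a verifiable algorithm may have to pay the full online minimax rate (Corollary 1).

Section 2 reviews earlier work and Section 3 defines the problem. Sections 4 and 5 state the results, Section 6 describes the reduction, and Section 7 lists open questions. Proofs are in the appendices.

## 2 Related Work

**Verifiability.** Katz-Samuels and Jamieson (2020) separate verifiable from unverifiable sample complexity in bandits. Tirinzoni et al. (2023) do so in online RL, and Wagenmaker and Pacchiano (2023) in RL with offline data. Karnin (2016) uses verification as the second phase of best-arm identification. That approach needs a separate learner to supply the candidate, whereas we build the learner from the verifier.

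**Optimal Value Estimation.** Verification is closely related to estimating the optimal value. In contextual bandits this can be easier than learning (Kong et al., 2020), although Lee et al. (2023) prove an $\Omega(d/\epsilon^2)$ lower bound in general. For linear bandits on the ball, Maiti et al. (2026) estimate the value with $O(d\log(1/\delta)/\epsilon^2)$ samples, while learning needs $\Omega(d^2/\epsilon^2)$. They also use the values of subsets of arms to speed up learning on one particular arm set.

The closest lower bound is in a recent preprint (arXiv:2612.11476). It shows that on the hypercube, adaptive sampling cannot evade the moment-matching argument of Cai and Low (2011). Hardness of value estimation for a particular linear bandit is thus already known. Theorem 1 applies to every model class, on every instance. Theorem 2 treats MDPs, has the sharp horizon dependence, and loses no logarithm. Neither proof uses moment matching.

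**Search and Decision.** Standard search-to-decision reductions recover a solution bit by bit (e.g., Ben-David et al., 1992). Here that would take $\log|\Pi|$ tests, each with its own online exploration. For linear MDPs this loses the factor of $d$ in question. Equivalences between learning and refutation (Vadhan, 2017; Kothari and Livni, 2018) concern independent samples and allow polynomial losses.

Our proofs draw on three known ideas. Random properties are hard to test (Goldreich et al., 1998). A random codebook imitates the distribution it was drawn from, a fact known as soft covering (Wyner, 1975; Han and Verdú, 1993). Soft covering fails rarely enough to permit very large union bounds (Cuff, 2016). We combine these in a lemma for adaptive algorithms that know the codebook, and then apply the lemma in reverse to obtain a learner.

## 3 Preliminaries

**Notation.** The symbols $c,C$ denote positive universal constants, which may change between occurrences. Logarithms are natural unless a base is shown, and $x_+=\max\{x,0\}$.

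**Markov Decision Processes.** We consider episodic MDPs with finite state set $\mathcal S$, finite action set $\mathcal A$, horizon $H$, and a fixed initial state. Rewards lie in a finite subset of $[0,1]$. No bound depends on $|\mathcal S|$ or on the number of reward values. We write $V_0^\pi$ for the expected return of a policy $\pi$. Given a finite policy class $\Pi$, let
$$\Delta(\pi)=\max_{\pi'\in\Pi}V_0^{\pi'}-V_0^\pi .$$
An algorithm is *$(\epsilon,\delta)$-PAC verifiable* on a class of MDPs if, on each member, it stops and returns an $\epsilon$-optimal policy with probability at least $1-\delta$.

### 3.1 Linear MDPs

An MDP is *linear* in known features $\phi(s,a)\in\mathbb R^d$ if its transitions at step $h$ are $\langle\phi(s,a),\mu_h(\cdot)\rangle$ and its mean rewards are $\langle\phi(s,a),\theta_h\rangle$ (Jin et al., 2020). We use the normalization $\|\phi\|_2\le1$, $\||\mu_h|(\mathcal S)\|_2\le\sqrt d$ and $\|\theta_h\|_2\le\sqrt d$. Wagenmaker and Pacchiano also assume that
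$$\lambda_{\min}^\star=\min_h\sup_\pi\lambda_{\min}\big(\mathbb E_\pi[\phi(s_h,a_h)\phi(s_h,a_h)^\top]\big)$$
is positive. Linearity is used only in Section 5.

### 3.2 Offline Data and Verification

An *instance* is a pair $I=(\mathcal M,\mathfrak D)$ of an MDP and a realized offline dataset. A *problem class* $\mathfrak I$ is any set of instances with common states, actions, reward values and horizon. Algorithms know $\mathfrak I$, see $\mathfrak D$, and interact with $\mathcal M$.

A *query* $(\hat\pi,S,t)$ consists of a candidate $\hat\pi\in\Pi$, a nonempty comparator class $S\subseteq\Pi$, and a tolerance $t\ge\epsilon$. Its *gap* is $\max_{\pi\in S}V_0^\pi-V_0^{\hat\pi}$.

**Definition 3.1 (Verifier).** Fix $\epsilon\in(0,1]$ and $\gamma\in(0,1/2]$. Accepting a query is *wrong* if its gap exceeds $t$. Rejecting it is *wrong* if its gap is at most $(1-\gamma)t$. An *$(\epsilon,\gamma)$-verifier with cost $f$* is an algorithm that, for every $I\in\mathfrak I$ and every query,

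- answers wrongly with probability at most $1/6$, and
- uses more than $f(I)$ online episodes with probability at most $1/6$.

**Remark 3.1 (Random Offline Data).** These probabilities condition on $\mathfrak D$. Suppose instead that $\mathfrak D$ is random, and that a verifier errs or exceeds its budget with overall probability at most $\delta_0$, however the query is chosen from the data. Let $\mathfrak I$ consist of the pairs on which every query has conditional failure probability at most $1/6$. Then $(\mathcal M,\mathfrak D)\in\mathfrak I$ with probability at least $1-6\delta_0$, as one sees by choosing a bad query whenever one exists. Data-dependent queries are natural here, since the candidate is usually trained on $\mathfrak D$.

## 4 Main Results

Our first result says that a fast verifier is possible only where fast learning is possible.

**Theorem 1.** *Let $\mathfrak I$ be any problem class and $\Pi$ any finite policy class. Suppose there is an $(\epsilon,\gamma)$-verifier with cost $f:\mathfrak I\to[1,\bar n]$. For $\delta\in(0,1/2]$, put*
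$$\iota=\log\Big(\frac{\bar nH}{\epsilon}\log\frac{20|\mathcal A||\Pi|}{\delta}\Big),\qquad \Gamma=Ce^{C\sqrt{\gamma\iota}}.$$
*Then there is an algorithm that, on every $I\in\mathfrak I$ and with probability at least $1-\delta$, returns $\pi\in\Pi$ with $\Delta(\pi)\le\Gamma\epsilon$ after at most*
$$\Gamma\,\iota\,\log\frac{2H}{\epsilon}\,\log\frac{2\iota}{\delta}\cdot f(I)$$
*online episodes. This remains true if the verifier's cost bound holds only for queries with $\Delta(\hat\pi)\le\Gamma t$.*

When $\gamma\le1/\iota$, the factor $\Gamma$ is a universal constant. For a verifier that merely separates $t/2$ from $t$, it is $e^{O(\sqrt\iota)}$, which is subpolynomial in $\bar n$, $H$, $1/\epsilon$ and $\log(|\mathcal A||\Pi|/\delta)$. The learner stops by itself and is not told $f(I)$.

To read the theorem as a lower bound, let $N_{\rm learn}(\epsilon)$ be the minimax number of online episodes needed on $\mathfrak I$ to find $\pi$ with $\Delta(\pi)\le\epsilon$, with probability $2/3$. Taking $\delta=1/3$, any verifier with worst-case cost $\bar n$ and $\gamma\le1/\iota$ satisfies
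$$\bar n\ \ge\ \frac{c\,N_{\rm learn}(C\epsilon)}{\iota\,\log(6\iota)\,\log(2H/\epsilon)}.$$
This holds under any form of function approximation and for any offline data.

**Remark 4.1 (Comparison to Wagenmaker and Pacchiano).** Their algorithm works with a generic policy class and estimates each value to an accuracy proportional to $\max\{\Delta(\pi),\epsilon\}$. Estimates with error at most $\frac{\gamma}{8\Gamma}\max\{\Delta(\pi),\epsilon\}$ answer every query with $\Delta(\hat\pi)\le\Gamma t$: one thresholds the estimated gap at $(1-\gamma/2)t$. Theorem 1 therefore charges the verifier only for the kind of accuracy that their method already provides.

Consequently, suppose their verification bound were improved by a polynomial factor on some instances, uniformly over these queries. Then their learning bound could be improved by the same factor, up to logarithms, on the same instances.

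**Remark 4.2 (Comparator Classes).** The theorem would be false if the verifier handled only $S=\Pi$, as the result of Maiti et al. on the ball shows. Theorem 1 says that this saving does not survive the removal of arms. For a bandit with $\Pi$ the set of arms, a query is just a test of global optimality in the smaller bandit with arms $S\cup\{\hat\pi\}$.

### 4.1 The Overhead Is Necessary

**Proposition 1.** *For every $L\ge2$ there is a class of bandits with $|\Pi|=L$ and $|\mathcal A|=2^L$ on which one episode answers every query without error. For any $\epsilon'<1/4$, finding an $\epsilon'$-optimal policy with probability $1/2$ requires at least $\log_2L-1$ episodes.*

In this example $\iota=\Theta(\log L)$ for constant $\epsilon$ and $\delta$, and $\gamma$ may be arbitrarily small. Theorem 1 gives overhead $O(\iota\log\iota)$, and Proposition 1 shows that $\Omega(\iota)$ is needed.

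## 5 The Cost of Verifiability in Linear MDPs

We now turn to global optimality in linear MDPs, the question treated in Corollary 2 of Wagenmaker and Pacchiano. A direct argument avoids both the comparator classes and the logarithmic losses.

**Theorem 2.** *Let $H\ge2$, $\epsilon\le c$ and $d\ge C\log(H/\epsilon)$. There is a policy $\hat\pi$ and a class $\mathfrak M$ of two-state, $d$-dimensional linear MDPs, with common features, known deterministic rewards and $\lambda^\star_{\min}\ge1/(17d)$, such that the following holds.*

*Consider any test that receives an arbitrary number of offline rollouts of $\hat\pi$ and collects at most*
$$c\,d^2H^3/\epsilon^2$$
*online episodes. Then there are $\mathcal M_0,\mathcal M_1\in\mathfrak M$ such that $\hat\pi$ is optimal in $\mathcal M_0$, is not $\epsilon$-optimal in $\mathcal M_1$, and*
$$\mathbb P_{\mathcal M_0}[\text{accept}]-\mathbb P_{\mathcal M_1}[\text{accept}]\le e^{-cd}.$$

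An offline episode from any other fixed logging policy can be simulated online. Hence $T_{\rm off}$ such episodes lower the bound by at most $T_{\rm off}$.

For linear MDPs with known rewards, He et al. (2023) achieve regret $\widetilde O(d\sqrt{H^3n}+d^7H^8)$ over $n$ episodes, with high probability. Comparing their algorithm's average return with that of $\hat\pi$ gives a test using $\widetilde O(d^2H^3/\epsilon^2+d^7H^8/\epsilon)$ episodes. Theorem 2 is thus tight up to logarithmic factors when $\epsilon\le(dH)^{-5}$.

**Corollary 1.** *Under the conditions of Theorem 2, there is such a class $\mathfrak M$ and policy $\hat\pi$ with the following property. Given any number of offline rollouts of $\hat\pi$, every $(\epsilon,1/2)$-PAC verifiable algorithm uses $\Omega(d^2H^3/\epsilon^2)$ online episodes in expectation on some $\mathcal M\in\mathfrak M$ in which $\hat\pi$ is optimal.*

On these instances the logging policy is already optimal, so unverifiable learning needs no online data. Corollary 1 does not follow from the usual minimax bounds, whose difficulty lies in finding an unknown optimal policy.

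*Proof sketch of Theorem 2.* As in the construction of Zhou et al. (2021), the agent earns reward until it falls into an absorbing state. Action $a$ at step $h$ reduces the chance of falling in proportion to $\langle a,z_h\rangle$. The candidate plays a separate action with a known effect. We take the other actions to be the directions of $e^{\Theta(d)}$ independent Gaussian vectors. If $z_h$ is a fresh Gaussian vector, no action is aligned well enough to beat the candidate. If $z_h$ is one of the vectors defining the actions, some action is. The online data carries too little information about $z_h$ to distinguish these cases, although the action set is known. Appendix C gives the full proof.

## 6 Algorithm Description

Call $\pi$ a *$t$-witness* for the candidate $\hat\pi$ if $V_0^\pi-V_0^{\hat\pi}>t$. Let $\mathsf V_n$ be the verifier stopped after $n$ episodes, rejecting if it has not yet answered. A *vote* runs $\mathsf V_n$ several times and takes the majority. The step size $\alpha$ is set in Appendix B.

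> **Algorithm 1: Learning from a verifier.** For $n=1,2,4,\dots$ with $n<2\bar n$:
>
> 1. Choose any $\hat\pi\in\Pi$ and set $G\leftarrow H$.
> 2. While $\alpha G\ge\epsilon$:
>    - Vote on $(\hat\pi,\Pi,G/2)$.
>    - If the vote rejects, search for an $\alpha G$-witness and make it the new $\hat\pi$.
>    - Set $G\leftarrow(1-\alpha)G$.
> 3. Vote on $(\hat\pi,\Pi,2\epsilon/\alpha)$. If the vote accepts, return $\hat\pi$.
>
> If nothing has been returned, return any policy.

The main work is the search. Suppose a list $S$ contains a witness, and place a prior on the MDP. Draw $N$ policies from the prior distribution of the witness, and ask the verifier about this sample.

If the sample is likely to contain an approximate witness, we have a list of length $N$. Otherwise the verifier usually accepts, although it would usually reject if the true witness had been planted in the sample. Lemma A.1 shows that it can behave this way only if, with constant probability, its data multiplies the probability of the true witness by about $N/W$, where $W\approx nH\log|\mathcal A|$. The policies with large posterior probability then form a list of length about $W|S|/N$.

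With $N\approx\sqrt{W|S|}$, one run of the verifier takes roughly a square root of the list length. A minimax argument removes the prior. After about $\log\log|\Pi|$ rounds the list is short enough for ordinary bisection. The saving over binary search comes from using the verifier's data as well as its answer.

## 7 Conclusion

Verification across comparator classes costs as many online episodes as learning, up to logarithmic factors, whatever the model class and offline data. In linear MDPs, verifying global optimality has the same minimax rate as learning from scratch. Three questions remain.

**Computation.** Our reduction uses posterior distributions and a minimax strategy, so it is purely statistical. It would be useful to know when an efficient verifier yields an efficient learner with similar overhead.

**Coarse Verifiers.** For constant $\gamma$, Theorem 1 loses a factor $e^{O(\sqrt\iota)}$. We do not know whether this can be made polylogarithmic.

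**Special Geometries.** Global verification is cheap on the ball and expensive on a random subset of it. Our results do not characterize the feature sets on which it is cheap.

## Appendix A: Technical Results

An *environment* $M$ answers each of $T$ successive actions from a finite set $\mathcal A$ with an observation from a finite set. A transcript $y=(a_1,o_1,\dots,a_T,o_T)$ has likelihood
$$L_M(y)=\prod_{i=1}^T p_M(o_i\mid a_1,o_1,\dots,a_i).$$
Let $(Z,M)$ be a random pair consisting of a label and an environment. Define
$$L(y\mid z)=\mathbb E[L_M(y)\mid Z=z],\qquad L(y)=\mathbb E[L_M(y)],\qquad r(z,y)=\frac{L(y\mid z)}{L(y)},$$
with $r=1$ when $L(y)=0$. Then $\mathbb E\,r(Z,y)=1$ for each fixed $y$. For any algorithm, $r(\cdot,y)$ is the density of the posterior of $Z$ with respect to its prior, because the algorithm's action probabilities cancel in Bayes' rule.

A *codebook* $\mathcal C=(Z_1,\dots,Z_N)$ consists of independent copies of $Z$, independent of $(Z,M)$. A randomized algorithm sees $\mathcal C$, produces a transcript $Y$, and accepts or rejects. We compare two experiments:

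- Under $\mathbb P_0$, it interacts with $M$.
- Under $\mathbb P_1$, it interacts with an environment drawn from the law of $M$ given $Z=Z_J$, where $J$ is uniform on $\{1,\dots,N\}$.

**Lemma A.1 (Soft Covering under Adaptive Sampling).** *For every such algorithm, every $K>0$ and every $W\ge T\log(2|\mathcal A|)$,*
$$\mathbb P_0[\text{accept}]-\mathbb P_1[\text{accept}]\le\mathbb P_0[r(Z,Y)>K]+\sqrt{2KW/N}.$$

*Proof.* Given $\mathcal C$ and $M$, the probability of producing $y$ and accepting is $q_{\mathcal C}(y)L_M(y)$, where $q_{\mathcal C}$ does not depend on $M$. Let $\bar r(y)=\frac1N\sum_jr(Z_j,y)$. Then
$$\mathbb P_0[\text{accept}\mid\mathcal C]=\sum_yq_{\mathcal C}(y)L(y),\qquad \mathbb P_1[\text{accept}\mid\mathcal C]\ge\sum_yq_{\mathcal C}(y)L(y)\bar r(y).$$
The difference in the lemma is therefore at most $\mathbb E_0(1-\bar r(Y))_+$.

For fixed $y$, put
$$\eta(y)=\mathbb E\big[r(Z,y)\mathbf 1\{r(Z,y)>K\}\big],\qquad X_j(y)=r(Z_j,y)\mathbf 1\{r(Z_j,y)\le K\},$$
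and $\xi(y)=1-\eta(y)-\frac1N\sum_jX_j(y)$. Then $(1-\bar r(y))_+\le\eta(y)+\xi(y)_+$. Bayes' rule gives $\mathbb E_0\eta(Y)=\mathbb P_0[r(Z,Y)>K]$. It remains to bound $\mathbb E_0\xi(Y)_+$.

For fixed $y$, the variables $X_j(y)$ are independent and nonnegative, with mean $1-\eta(y)$ and second moment at most $K$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$,
$$\mathbb E\,e^{s\xi(y)}\le e^{s^2K/(2N)}\qquad(s>0).$$

Under $\mathbb P_0$, generate the $i$th observation as a function of $M$, the history, the action, and an independent uniform variable $U_i$. Given $M$ and $U=(U_1,\dots,U_T)$, each action sequence determines one transcript. So $Y$ belongs to a set $\mathcal Y(M,U)$ of at most $|\mathcal A|^T$ transcripts, and this set is independent of $\mathcal C$. By Jensen's inequality,
$$\mathbb E_0\xi(Y)_+\le\frac1s\log\mathbb E\Big[1+\sum_{y\in\mathcal Y(M,U)}e^{s\xi(y)}\Big]\le\frac Ws+\frac{sK}{2N}.$$
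Take $s=\sqrt{2NW/K}$. ∎

**Lemma A.2.** *Let $\rho$ be the standard Gaussian law on $\mathbb R^m$ conditioned on the ball of radius $4\sqrt m$. Let $L$ be smooth and positive on this ball, with $-\nabla^2\log L\preceq\Sigma$ for a fixed $\Sigma\succeq0$. Then, for $\|z\|\le2\sqrt m$,*
$$\frac{L(z)}{\int L\,d\rho}\le\frac43\exp\Big(\frac{\|z\|^2+\operatorname{tr}\Sigma}{2}\Big).$$

*Proof.* Let $\varphi$ be the standard Gaussian density and $F=\varphi L$. For $\|u\|\le2\sqrt m$, Taylor's theorem for $\log F$ gives
$$\tfrac12\big(F(z+u)+F(z-u)\big)\ge\sqrt{F(z+u)F(z-u)}\ge F(z)\,e^{-u^\top(I+\Sigma)u/2}.$$
Integrate over these $u$. The density of $\rho$ is at least $\varphi$ on its support, so for $U\sim\mathcal N(0,I_m)$,
$$\int L\,d\rho\ge L(z)\,e^{-\|z\|^2/2}\,\mathbb E\big[e^{-U^\top\Sigma U/2}\mathbf 1\{\|U\|\le2\sqrt m\}\big].$$
The event in the indicator has probability at least $3/4$. Conditioned on it, $U$ is rotation invariant with covariance at most $I$. By Jensen's inequality, the expectation is at least $\frac34e^{-\operatorname{tr}\Sigma/2}$. ∎

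## Appendix B: Proof of Theorem 1

Fix the dataset $\mathfrak D$ and put $W=2\bar nH\log(2|\mathcal A|)$. Throughout, $n<2\bar n$, and each run of $\mathsf V_n$ is padded to exactly $n$ episodes.

Call $\mathcal M$ *reliable for $(n,\hat\pi,t)$* if $(\mathcal M,\mathfrak D)\in\mathfrak I$ and $\mathsf V_n$ errs with probability at most $1/3$ on $(\hat\pi,S,t)$ for every $S$. Definition 3.1 gives two facts.

- **(V1)** If $f(\mathcal M,\mathfrak D)\le n$, $t\ge\epsilon$ and $\Delta(\hat\pi)\le\Gamma t$, then $\mathcal M$ is reliable for $(n,\hat\pi,t)$.
- **(V2)** On every instance and for every $n$, the probability that $\mathsf V_n$ wrongly accepts is at most $1/6$.

### B.1 One Run of the Verifier

**Lemma B.1.** *Fix $n$, $\hat\pi$, $t\ge\epsilon$, a nonempty $S\subseteq\Pi$, and an integer $N\ge1$. There is an $n$-episode randomized algorithm that outputs $S_{\rm hit},S_{\rm keep}\subseteq S$ with*
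$$|S_{\rm hit}|\le N,\qquad |S_{\rm keep}|\le1728\,W|S|/N,$$
*and has the following guarantee. Suppose $\mathcal M$ is reliable for $(n,\hat\pi,t)$ and $S$ contains a $t$-witness. Then, with probability at least $1/14$, either $S_{\rm hit}$ contains a $(1-\gamma)t$-witness or $S_{\rm keep}$ contains a $t$-witness.*

*Proof.* Let $\mathfrak M'$ be the set of MDPs to which the guarantee applies. We may assume it is nonempty. First fix a finitely supported prior on $\mathfrak M'$. Draw $\mathcal M$ from it, let $Z\in S$ be a $t$-witness chosen as a function of $\mathcal M$, and let $\rho$ be the law of $Z$.

Draw a codebook $\mathcal C$ of size $N$ from $\rho$, and let $S_{\rm hit}$ be its set of entries. Run $\mathsf V_n$ on $(\hat\pi,S_{\rm hit},t)$, obtaining a transcript $Y$ of $nH$ actions. With $K=N/(72W)$, set
$$S_{\rm keep}=\Big\{\pi\in\operatorname{supp}\rho:\ \rho(\pi)\,r(\pi,Y)\ge\frac{K}{24|S|}\Big\}.$$
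The numbers $\rho(\pi)r(\pi,Y)$ sum to one, so $|S_{\rm keep}|\le24|S|/K=1728\,W|S|/N$.

This is the experiment $\mathbb P_0$ of Lemma A.1. Let $p$ be the probability that $S_{\rm hit}$ contains a $(1-\gamma)t$-witness. When it does not, rejecting is wrong, so $\mathbb P_0[\text{accept}]\ge\frac23(1-p)$. Under $\mathbb P_1$ the MDP still belongs to $\mathfrak M'$ and has a $t$-witness in $S_{\rm hit}$, so $\mathbb P_1[\text{accept}]\le\frac13$. Since $\sqrt{2KW/N}=1/6$, Lemma A.1 yields
$$\mathbb P_0[r(Z,Y)>K]\ge\tfrac16-\tfrac23p.$$
Also $\mathbb P_0[\rho(Z)<1/(24|S|)]\le1/24$. Hence $\mathbb P_0[Z\in S_{\rm keep}]\ge\frac18-\frac23p$. Either $p\ge1/14$, or this probability is at least $\frac18-\frac1{21}>\frac1{14}$. The guarantee therefore holds on average under the prior.

There are finitely many deterministic $n$-episode algorithms whose outputs obey the size bounds. For each finite subset of $\mathfrak M'$, von Neumann's minimax theorem gives a mixture of them that succeeds with probability at least $1/14$ on every member of the subset. Each MDP imposes a closed condition on the compact simplex of mixtures. By the finite intersection property, one mixture works on all of $\mathfrak M'$. ∎

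### B.2 Finding a Witness

Let $b=\lceil2e^{\sqrt{\gamma\iota}}\rceil$. Let $k$ be the least odd integer that is at least $C_1(\sqrt{\gamma\iota}+\log(2\iota/\delta))$, where the constant $C_1\ge1$ is chosen below. Put
$$R=1728\,kW,\qquad Q=3bkR,\qquad \ell_1=\lceil\log_b\log(3|\Pi|)\rceil,\qquad\ell_2=\lceil\log_b(eQ^2)\rceil,$$
$$\ell=\ell_1+\ell_2,\qquad\alpha=\tfrac12(1-\gamma)^{\ell+1}.$$

A *block* consists of $k$ independent runs, either of $\mathsf V_n$ (a vote) or of the algorithm of Lemma B.1. A vote *fails* if its majority answer is wrong. A block of the second kind *fails* if its input contains a $t$-witness and none of its runs succeeds. On a reliable MDP, a block fails with probability at most $e^{-k/18}$, conditionally on the past. This follows from Hoeffding's inequality for votes and from Lemma B.1 otherwise.

**Lemma B.2.** *Suppose $\Pi$ contains a $t$-witness for $\hat\pi$, and $(1-\gamma)^\ell t\ge\epsilon$. There is a procedure using at most $\ell b$ blocks, all with tolerances in $[(1-\gamma)^\ell t,\,t]$, that returns a $(1-\gamma)^\ell t$-witness unless a block fails.*

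*Proof.* We use two kinds of step. Each takes a list $S$ containing a $u$-witness, uses at most $b$ blocks at tolerance $u$, and returns a list containing a $(1-\gamma)u$-witness.

*Root step.* Set $N=\lceil2R|S|^{1/b}\rceil$ and $S_0=S$. For $i=1,\dots,b$, run a block of Lemma B.1 on $S_{i-1}$ with this $N$, and let $S_i$ be the union of its sets $S_{\rm keep}$. Stop early if $S_i$ is empty. Return the union $S'$ of all the sets $S_{\rm hit}$.

We have $|S_i|\le R|S_{i-1}|/N\le|S_{i-1}|/(2|S|^{1/b})$, so some $S_i$ with $i\le b$ is empty. Consider the first $i$ for which $S_i$ contains no $u$-witness. Unless block $i$ failed, one of its sets $S_{\rm hit}$ contains a $(1-\gamma)u$-witness. Moreover,
$$|S'|\le bkN\le Q|S|^{1/b}.$$

*Split step.* Partition $S$ into at most $b$ nonempty parts of size at most $\lceil|S|/b\rceil$. Vote on each part and return a rejected one. If no vote fails, the part containing the $u$-witness is rejected, and every rejected part contains a $(1-\gamma)u$-witness.

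Start from $S=\Pi$ and $u=t$, and multiply $u$ by $1-\gamma$ after each step. After $\ell_1$ root steps,
$$\log|S|\le(1+b^{-1}+b^{-2}+\cdots)\log Q+b^{-\ell_1}\log|\Pi|\le2\log Q+1.$$
A further $\ell_2$ split steps leave a single policy. If any step produces no list or an empty one, stop and return $\hat\pi$. The bound on the number of blocks then holds on every run. ∎

### B.3 Completing the Proof

In Algorithm 1, implement the search by Lemma B.2 with $t=(1-\gamma)G/2$. We will choose $\Gamma\ge2/\alpha$. The while loop has at most $1+\alpha^{-1}\log(H/\epsilon)$ iterations, so each budget $n$ uses at most
$$B=\big(1+\alpha^{-1}\log(H/\epsilon)\big)(\ell b+1)+1$$
blocks. Let $n^\star$ be the first budget with $n^\star\ge f(I)$. Then $n^\star<2f(I)$.

**Correctness.** We claim that at budget $n^\star$, the inequality $\Delta(\hat\pi)\le G$ holds as long as no block has failed. It holds initially. Assume it holds at the start of an iteration. Every tolerance $u$ used in that iteration satisfies $u\ge\alpha G\ge\epsilon$ and $\Delta(\hat\pi)\le u/\alpha$. By (V1), each block has conditional failure probability at most $e^{-k/18}$. Suppose none fails.

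- If the vote accepts, then $\Delta(\hat\pi)\le G/2\le(1-\alpha)G$.
- If it rejects, then $\Pi$ contains a $(1-\gamma)G/2$-witness. The search returns an $\alpha G$-witness $\pi$, which satisfies $\Delta(\pi)\le(1-\alpha)G$.

This proves the claim. When the loop ends,
$$\Delta(\hat\pi)<\epsilon/\alpha\le(1-\gamma)\cdot2\epsilon/\alpha .$$
So (V1) applies to the final vote, which accepts unless it fails.

At an earlier budget, (V2) shows that the final vote accepts a policy with $\Delta(\hat\pi)>2\epsilon/\alpha$ with probability at most $e^{-k/18}$. Hence, except with probability
$$\big(B+\log_2(4\bar n)\big)e^{-k/18},\tag{B.1}$$
the algorithm stops by budget $n^\star$ with $\Delta(\hat\pi)\le2\epsilon/\alpha$. It then uses at most $Bk(1+2+\dots+n^\star)\le4Bk\,f(I)$ episodes.

**Parameters.** In this paragraph $C$ does not depend on $C_1$. We have $\iota\ge1$. Each of $\log b$, $\log W$ and $\log\log(3|\Pi|)$ is at most $C\iota$, and $\log k\le\log C_1+C\iota$. Therefore
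$$\ell+1\le C_2\,\iota/\log b,\qquad C_2=C(1+\log C_1).$$
Using $\log b\ge\sqrt{\gamma\iota}$ and $(1-\gamma)^{-1}\le e^{2\gamma}$, we obtain
$$\alpha^{-1}\le2e^{2C_2\sqrt{\gamma\iota}},\qquad B\le CC_2\,e^{(2C_2+1)\sqrt{\gamma\iota}}\,\iota\log(2H/\epsilon).$$
In particular, $\log(B+\log_2(4\bar n))\le CC_2(\sqrt{\gamma\iota}+\log(2\iota))$. Since $C_2$ grows only logarithmically in $C_1$, a large universal $C_1$ makes (B.1) at most $\delta$.

With $C_1$ fixed, take the constant in the definition of $\Gamma$ large enough. Then $2/\alpha\le\Gamma$ and $4Bk\le\Gamma\iota\log(2H/\epsilon)\log(2\iota/\delta)$, as required. ∎

## Appendix C: Lower Bounds

### C.1 Proof of Theorem 2

Set
$$m=d-3,\qquad\zeta=10^{-4},\qquad\kappa=\frac{2\epsilon}{\zeta H^2\sqrt m},\qquad\tau=(1-9\zeta)\sqrt m,\qquad T=\Big\lfloor\frac{m}{40\kappa^2H}\Big\rfloor .$$
Then $T=\Theta(d^2H^3/\epsilon^2)$. We prove the result for tests using at most $T$ online episodes. With suitable constants in the theorem, $4\kappa\sqrt m\le1/(2H)$ and $T\ge mH$. We may also assume that $m$ exceeds any given constant, and that $H,T\le e^{c'm}$ for any given constant $c'>0$.

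Fix a set $\mathcal U$ of at most $e^{Cm}$ unit vectors in $\mathbb R^m$ that contains $\pm e_1,\dots,\pm e_m$ and has the following property. For every $z$ there is $x(z)\in\mathcal U$ with $\langle x(z),z\rangle\ge(1-\zeta)\|z\|$. A standard net of the sphere provides such a set.

**The MDPs.** Let $\mathcal X\subseteq\mathcal U$ contain $\pm e_1,\dots,\pm e_m$. The states are *up*, which is the initial state, and *down*. The actions are $\mathcal X\cup\{a_0,\mathrm{quit}\}$. In $\mathbb R^3\times\mathbb R^m$, define
$$\phi(\mathrm{up},a)=\tfrac1{\sqrt2}(1,0,0,a)\quad(a\in\mathcal X),\qquad\phi(\mathrm{up},a_0)=(0,1,0,0),$$
$$\phi(\mathrm{up},\mathrm{quit})=\phi(\mathrm{down},\cdot)=(0,0,1,0).$$
For parameters $z_1,\dots,z_H$ of norm at most $4\sqrt m$, let $\theta_h=(\sqrt2,1,0,0)$ and
$$\mu_h(\mathrm{down})=\Big(\frac{\sqrt2}H,\ \frac1H-\kappa\tau,\ 1,\ -\sqrt2\kappa z_h\Big),\qquad\mu_h(\mathrm{up})=(\sqrt2,1,1,0)-\mu_h(\mathrm{down}).$$

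Thus *down* is absorbing and gives no reward, and *quit* leads there with no reward. In state *up*, every other action gives reward 1. The probability of falling to *down* is $1/H-\kappa\langle a,z_h\rangle$ for $a\in\mathcal X$, and $1/H-\kappa\tau$ for $a_0$. Both lie in $[\frac1{2H},\frac3{2H}]$. Also $\||\mu_h|(\mathcal S)\|^2=4+8\kappa^2\|z_h\|^2\le d$. These are therefore linear MDPs. Call the class $\mathfrak M_{\mathcal X}$.

Let $\hat\pi$ always play $a_0$. The law of its rollouts does not depend on $z_1,\dots,z_H$, so a test can simulate the offline data itself.

To bound $\lambda_{\min}^\star$, follow $\hat\pi$ until step $h$. The state is then *up* with probability at least $(1-1/H)^{H-1}\ge1/e$. Now play $a_0$, *quit*, or a uniformly random $\pm e_i$, each with probability $1/3$. The feature covariance is at least $\frac1{3e}\operatorname{diag}(\frac12,1,1,\frac1{2m}I_m)$. Hence $\lambda^\star_{\min}\ge1/(17d)$.

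**Two priors.** Let $\rho$ be as in Lemma A.2. For $z\sim\rho$, Gaussian concentration gives
$$\mathbb P\big[\,|\|z\|-\sqrt m|>\zeta\sqrt m\,\big]\le e^{-cm}.\tag{C.1}$$
For a fixed unit vector $a$, the variable $\langle a,z\rangle^2/\|z\|^2$ has law $\mathrm{Beta}(\frac12,\frac{m-1}2)$. This is stochastically smaller than $\mathrm{Beta}(1,\frac{m-1}2)$, whose tail at $x$ is $(1-x)^{(m-1)/2}$. Thus
$$\mathbb P\big[\langle a,z\rangle>(1-10\zeta)\|z\|\big]\le(20\zeta)^{(m-1)/2}\le e^{-3(m-1)}.\tag{C.2}$$

Draw a codebook $\mathcal C=(Z_1,\dots,Z_N)$ from $\rho$, with $N=\lceil e^{2m}\rceil$, and set
$$\mathcal X=\{x(Z_1),\dots,x(Z_N)\}\cup\{\pm e_1,\dots,\pm e_m\}.$$
For $0\le h\le H$, define $\mathbb P^{(h)}$ by drawing the parameters independently given $\mathcal C$, as follows. Each of $z_1,\dots,z_h$ is a uniformly random codebook entry, and each of $z_{h+1},\dots,z_H$ is a fresh draw from $\rho$.

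Under $\mathbb P^{(0)}$, combine (C.1), (C.2) and a union bound over the at most $N+2m$ vectors in $\mathcal X$. Except with probability $He^{-cm}$, for all $h$ and all $a\in\mathcal X$,
$$\langle a,z_h\rangle\le(1-10\zeta)(1+\zeta)\sqrt m\le\tau.$$
Then $a_0$ maximizes the reward and minimizes the probability of falling at every step, so $\hat\pi$ is optimal.

Under $\mathbb P^{(H)}$, every $x(z_h)$ belongs to $\mathcal X$. By (C.1), except with probability $He^{-cm}$, for all $h$,
$$\langle x(z_h),z_h\rangle\ge(1-2\zeta)\sqrt m=\tau+7\zeta\sqrt m.$$
Let $s=1-1/H+\kappa\tau$ and $g=7\zeta\kappa\sqrt m=14\epsilon/H^2$. Playing $x(z_h)$ at each step $h$ improves on $\hat\pi$ by at least
$$\sum_{j=1}^{H-1}\big((s+g)^j-s^j\big)\ge\frac ge\sum_{j=1}^{H-1}j\ge\frac{gH^2}{4e}>\epsilon .$$

**Indistinguishability.** Consider any test using at most $T$ online episodes. It may depend on $\mathcal C$. We claim that for each $h\ge1$,
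$$\mathbb P^{(h-1)}[\text{accept}]-\mathbb P^{(h)}[\text{accept}]\le e^{-cm}.\tag{C.3}$$

An algorithm that knows $\mathcal C$ can draw all parameters other than $z_h$ itself. It can then simulate the test using at most $T$ pulls of a bandit on $\mathcal U$, in which action $a$ returns $o\sim\mathrm{Bernoulli}(1/H-\kappa\langle a,z_h\rangle)$. Pad the run to exactly $T$ pulls. The two distributions in (C.3) are then the experiments $\mathbb P_0$ and $\mathbb P_1$ of Lemma A.1, with $Z=z_h$.

For every transcript $y$, throughout the support of $\rho$,
$$-\nabla_z^2\log L(y\mid z)\preceq\Sigma(y):=\kappa^2\sum_{i=1}^T(4H^2o_i+16)\,a_ia_i^\top .$$
Each $o_i$ has conditional mean at most $3/(2H)$. By the Chernoff bound, $\sum_io_i\le3T/H$ except with probability $e^{-T/(2H)}\le e^{-m/2}$. On this event,
$$\operatorname{tr}\Sigma(Y)\le\kappa^2T(12H+16)\le20\kappa^2TH\le m/2.$$
If also $\|Z\|\le(1+\zeta)\sqrt m$, Lemma A.2 gives $r(Z,Y)\le e^m$. Apply Lemma A.1 with $K=e^m$ and $W=CmT$. The left side of (C.3) is at most
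$$e^{-m/2}+e^{-cm}+\sqrt{2CmT\,e^{-m}},$$
which proves (C.3) after decreasing $c$. Summing over $h$,
$$\mathbb P^{(0)}[\text{accept}]-\mathbb P^{(H)}[\text{accept}]\le He^{-cm}.\tag{C.4}$$

**Fixing the action set.** Define the *advantage* of a test on $\mathfrak M_{\mathcal X}$ as its infimal acceptance probability over MDPs in which $\hat\pi$ is optimal, minus its supremal acceptance probability over MDPs in which $\hat\pi$ is not $\epsilon$-optimal. Both sets are nonempty: take $z_h=0$ or $z_h=\sqrt m\,e_1$ for all $h$.

Suppose each of the finitely many sets $\mathcal X$ admitted a $T$-episode test with advantage at least $4He^{-cm}$. Run the test belonging to the random set $\mathcal X$ above. After subtracting the two exceptional probabilities for the priors, the left side of (C.4) would be at least $2He^{-cm}$, a contradiction.

So for some $\mathcal X$, every $T$-episode test has advantage less than $4He^{-cm}$. Since $d\ge C\log(H/\epsilon)$, this is at most $e^{-cd}$ for a smaller constant $c$. Take $\mathfrak M=\mathfrak M_{\mathcal X}$. ∎

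### C.2 Proof of Corollary 1

Use the class of Theorem 2 with $3\epsilon$ in place of $\epsilon$. Suppose an $(\epsilon,1/2)$-PAC verifiable algorithm uses at most $n$ episodes in expectation whenever $\hat\pi$ is optimal.

Build a test as follows. Run the algorithm, and reject if it needs more than $10n$ episodes. Otherwise let $\pi$ be its output. Using $CH^2/\epsilon^2$ further episodes, estimate $V_0^\pi-V_0^{\hat\pi}$ to within $\epsilon$ with probability $0.9$. Accept if the estimate is at most $\epsilon$.

If $\hat\pi$ is optimal, Markov's inequality shows that the test accepts with probability at least $0.8$. If $\hat\pi$ is not $3\epsilon$-optimal, the test accepts only when the algorithm or the estimate fails, which has probability at most $0.6$. The advantage is at least $0.2$, which exceeds $e^{-cd}$. Theorem 2 gives
$$10n+CH^2/\epsilon^2>c\,d^2H^3/(9\epsilon^2).$$
Since $d$ exceeds a large constant, $n=\Omega(d^2H^3/\epsilon^2)$. ∎

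### C.3 Proof of Proposition 1

Take $H=1$ and no offline data. The actions are the subsets of $\{1,\dots,L\}$, and $\Pi$ consists of the singletons. In the bandit $\mathcal M_z$, where $z\in\{1,\dots,L\}$, action $\{z\}$ pays 1, every other set containing $z$ pays $1/2$, and all remaining sets pay 0.

Identify a comparator class $S$ with a subset of $\{1,\dots,L\}$. To answer $(\{i\},S,t)$, play $S\setminus\{i\}$. A positive reward means that the gap is 1, and a zero reward means that it is at most 0. Either observation determines a correct answer.

A policy with value above $3/4$ plays $\{z\}$ with probability above $1/2$, so it determines $z$. Each episode has at most two possible outcomes. A deterministic $n$-episode learner therefore has at most $2^n$ outputs and succeeds for at most $2^n$ values of $z$. Averaging over a uniform $z$ and the learner's randomness, success probability $1/2$ requires $2^n\ge L/2$. ∎
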